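# The control cost of approximation and interpolation with compositional tensor trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compositional tensor train (CTT) is a discretized control system with finitely many vector fields. We determine how much control it needs. Let $p$ be the width, $L$ the depth and $T\le L$ the sum of the Frobenius norms of the layers, and keep the states in a fixed cube. For every analytic basis containing $1$ and $\mathrm{Id}$, and every $p\ge\max\{d+1,4\}$, the worst-case error on the unit ball of $C^s([0,1]^d)$ is
$$\big(T\min\{L,T^{p+1}\}\big)^{-s/d}.$$
This holds up to constants when $L\le (T/\log T)^{p+1}$, and up to logarithms otherwise.

We also show that steering $n$ polynomially separated points exactly to prescribed targets costs $n^{1/(p+1)}$ in the worst case, up to one logarithm. Rank-one layers attain both bounds. The results extend to the five vector fields of the universal interpolation theorem of Cuchiero, Larsson and Teichmann, and they give minimax rates for regression with CTTs.

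## 1 Introduction

This work asks how large the layers of a compositional tensor train must be in order to approximate a function or interpolate data. The answer shows how depth, width and rank each contribute to the expressivity of the format.

**Compositions of tensor trains.** Following Schneider and Oster [2], Eigel, Miranda, Nouy and Sommer [1] study compositions of layers $\mathrm{Id}+\psi_k$ on a lifted space $\mathbb R^p$, where each $\psi_k$ is a functional tensor train (TT). They encode polynomials and neural networks in this format, and they train it by optimal control with a penalty on the size of the layers. That size also governs the Lipschitz constants in their compression bound. They leave the finer approximation theory open, and ask when a target admits a suitable low-rank flow.

**Rates for deep networks.** Bit extraction [3] allows ReLU networks with $W$ parameters to approximate $C^s$ functions at the rate $W^{-2s/d}$ [4, 5, 6]. For polynomial activations, Yarotsky and Zhevnerchuk obtain every exponent below $2s/d$ [4, Theorem 5.1]. These results count parameters. They do not describe a format whose depth grows while the total size of its layers is constrained.

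**Control with finitely many vector fields.** Cuchiero, Larsson and Teichmann [7] prove that five vector fields can steer any finite set of distinct points to any distinct targets. They point out that their theorem gives no estimate on the size of the controls. Qualitative approximation results are given in [8]. For ReLU fields, the number of switches needed for interpolation is studied in [9]. Cheng, Li, Lin and Shen [10] identify the minimal time needed to approximate a map arbitrarily well with a sub-Finsler distance, and compute or estimate it for ReLU families. Marion [11] proves generalization bounds independent of depth when the weights are Lipschitz in time. We are not aware of earlier matching bounds for a fixed finite family of analytic fields.

**Contributions of this paper.** Theorem 4.3 gives the trade-off between depth and cost stated in the abstract. At $T=L$ it yields the endpoint rate $L^{-2s/d}$ with the basis $\{1,\mathrm{Id}\}$, rank one and, for $d\ge3$, width $d+1$. For unlimited depth the exponent in $T$ is $(p+2)s/d$, whatever the ranks.

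Theorem 5.3 shows that exact interpolation of $n$ points costs $n^{1/(p+1)}$ up to a logarithm, and that $O(n)$ layers suffice at this cost. Corollary 5.4 transfers both results to the system of [7]. Corollary 6.1 treats least-squares regression.

The main step, Proposition 3.5, stores $m^{p+1}$ real numbers in $O(m^{p+1})$ layers of total cost only $O(m\log m)$. All $p$ coordinates serve as an address, and time supplies one more address coordinate.

Several ingredients are borrowed. Computing in registers that are already occupied goes back to [12], and the calculus of shears and overshears to [13]. We use the Fibonacci trace map [14], a Chebyshev version of tensorization [15], periodic decoding as in [4], a multilevel scheme in the spirit of [5], and perfect hashing [16].

Constants depend on the dimensions. The constructions use high-precision coefficients, and we do not claim that a training algorithm finds them. We do not know whether the remaining logarithms are necessary.

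**Structure of the paper.** Section 2 defines the model classes and bounds their entropy. Section 3 develops the encodings. Sections 4, 5 and 6 apply them to approximation, interpolation and learning.

## 2 CTTs with bounded cost

Let $\Phi=\{\phi_i\}$ be a finite, linearly independent family of functions, real analytic near $[-2,2]$, with $1,\mathrm{Id}\in\operatorname{span}\Phi$. A *layer* is a map $\mathrm{Id}+\psi$, where
$$\psi(z)_j=\sum_{i_1,\dots,i_p}\boldsymbol\psi(j,i_1,\dots,i_p)\,\phi_{i_1}(z_1)\cdots\phi_{i_p}(z_p).$$
Put $Q=[-2,2]^p$, and let $|\cdot|$ be the maximum norm. Constants may depend on $p,d,s,\Phi$.

**Definition 2.1 (Cost).** The *cost* of a composition of layers is $\sum_k\|\boldsymbol\psi_k\|_F$. A *flow* is the time-one map of $\dot z=\psi_t(z)$, and its cost is $\int_0^1\|\boldsymbol\psi_t\|_F\,dt$. Either is *admissible* on $Z\subset Q$ if all trajectories starting in $Z$ stay in $Q$.

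With $\mathfrak L(x)=(x,0)$ and $\mathfrak R(z)=z_p$, let $\mathcal C(L,T)$ be the set of functions $\mathfrak R\circ\Psi\circ\mathfrak L$ on $[0,1]^d$, where $\Psi$ has at most $L$ layers of arbitrary ranks, has cost at most $T$, and is admissible on $\mathfrak L([0,1]^d)$. The value $L=\infty$ permits any finite depth.

On $Q$, a layer is $(1+C\|\boldsymbol\psi\|_F)$-Lipschitz. The product of these constants is therefore at most $e^{CT}$. After a change of time, a flow of cost $T$ has energy $\int_0^1\|\boldsymbol\psi_t\|_F^2\,dt=T^2$, which is the continuous form of the Frobenius penalty in [1].

**Proposition 2.2 (Metric entropy).** Let $T\ge1$ and $0<\varepsilon\le1/2$. The compositions of at most $L$ layers and cost at most $T$ that are admissible on $Z$ can be divided into $e^H$ classes of uniform diameter at most $\varepsilon$ on $Z$, where
$$H\le C\min\Big\{L\big(T+\log\tfrac L\varepsilon\big),\ T\big(T+\log\tfrac1\varepsilon\big)^{p+1}\Big\}.$$
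The second bound also holds for $L=\infty$ and for flows.

*Proof.* Two admissible compositions whose coefficients are layerwise $\eta$-close differ by at most $CL\eta e^{CT}$. Each coefficient tensor lies in a ball of radius $T$ in a fixed finite-dimensional space. This gives the first bound.

For the second, let $Q_\rho$ denote the complex $\rho$-neighbourhood of $Q$. Choose $\rho$ so that every $\psi$ is holomorphic on $Q_{3\rho}$, with $|\psi|\le C\|\boldsymbol\psi\|_F$ there. Cut the composition into $O(T)$ consecutive blocks, each of which either is a single layer or has cost at most $\rho/C$. Pad with identities so that the number of blocks is fixed.

Each block is holomorphic on $Q_{2\rho}$ and bounded there by $O(T)$. The product of the Lipschitz constants of the blocks on $Q$ is $e^{O(T)}$.

As in [17], truncate the tensor Chebyshev series of a block at degree $O(\log(T/\eta))$ and round its coefficients. This sorts the possible blocks into $\exp O(\log^{p+1}(T/\eta))$ classes of diameter $\eta$ on $Q$. Two admissible compositions whose blocks lie in the same classes differ by at most $\eta e^{O(T)}$. Take $\eta=\varepsilon e^{-CT}$. Flows are cut into blocks in the same way. ∎

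## 3 Encoding of functions with rank-one layers

From now on $p\ge4$. We write $\mathsf T_k$ for the Chebyshev polynomials.

### 3.1 Words and cheap functions

Let $i,j,k$ be distinct and $|c|\le2$. We use three kinds of elementary layer:

- *shears* $z_j\mathrel{+}=c$, $\ z_j\mathrel{+}=cz_i$ and $z_j\mathrel{+}=cz_iz_k$;
- *scalings* $z_j\leftarrow(1+c)z_j$, with $-1/2\le c\le1$;
- *gates* $z_j\mathrel{+}=cz_iz_j$.

Each has a rank-one coefficient tensor and cost $O(|c|)$. A *word* is a sequence of such layers. Scaling by any $\lambda>0$ takes $O(1+|\log\lambda|)$ layers, with all intermediate states between the initial and final ones. A word without gates is inverted exactly by running it backwards.

Shears and scalings are themselves flows. Gates occur only in Proposition 3.4, which tolerates an error $O(c^2)$ in them, so they may be replaced by the flows $z_j\leftarrow z_je^{cz_i}$. Every construction below therefore also gives a flow.

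We repeatedly use the following consequence of the discrete Gronwall inequality.

**(S)** Suppose that a word of cost $O(K)$, $K\ge1$, has states $O(1)$ along one trajectory. Then perturbations of total size $\varepsilon\le e^{-CK}$, applied to the input or between layers, change all later states by at most $e^{O(K)}\varepsilon$.

Fix a Fibonacci number $m\ge2$ and integers
$$N=m^{p+1},\qquad B\ge m\log m.$$
The symbol $\Lambda$ denotes a bound $e^{O(B)}$ that may change from line to line. In particular $m^{O(m)}\le\Lambda$. Implied constants never depend on $m$, $B$ or $K$.

**Definition 3.1 (Cheap functions).** A function $F:[-1,1]^k\to[-1,1]$, $k<p$, is *cheap* if it is $\Lambda$-Lipschitz and has the following property. For every fixed $R$, all $|c|\le1$ and all $K\ge B$, some word with $O(N+K)$ layers and cost $O(K)$ approximates
$$z_p\mathrel{+}=cF(z_1,\dots,z_k)$$
within $e^{-K}$ on $[-1,1]^k\times[-R,R]^{p-k}$, with states $O(1)$ on this set.

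The approximation concerns all $p$ coordinates, so no empty workspace is assumed. The roles of the coordinates can be permuted, and we call the resulting maps *cheap shears*. The closure properties below are applied only a bounded number of times, which keeps the implied constants uniform.

**Lemma 3.2 (Substitution).** Let $K\ge B$, and insert $O(1)$ cheap shears into a word with $O(N+K)$ layers and cost $O(K)$. Suppose that, on a set $Z$, the resulting program has states $O(1)$ and evaluates cheap functions only in their domains. Then a word with $O(N+K)$ layers, cost $O(K)$ and states $O(1)$ approximates the program on $Z$ within $e^{-K}$.

*Proof.* Replace each cheap shear by a word of accuracy $e^{-K'}$. Immediately before it, divide its argument coordinates by $1+\varepsilon$, where $\varepsilon$ bounds the error accumulated so far. This puts the arguments in $[-1,1]$ and at most doubles the error. By (S) and the Lipschitz bounds, the final error is at most $e^{O(K)-K'}$. Take $K'=CK$. ∎

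In particular, a linear combination of $O(1)$ cheap functions with coefficients bounded by $\Lambda$ is cheap whenever it is bounded by one. Indeed, we can scale the target coordinate down by $\Lambda$, add the scaled terms, and scale it back.

### 3.2 Polynomials, sines and compositions

**Proposition 3.3 (Polynomials and sines).** The following functions of $a\in[-1,1]$ are cheap:

1. every polynomial of degree $O(B)$ bounded by one;
2. $\sin(\omega a+\varphi)$, for $1\le\omega\le\Lambda$.

*Proof.* Let $y$ be the target, and let $u,w$ be two further coordinates. First scale $u,w$ by $\eta=e^{-CK}$. We describe the following steps as though $u=w=0$. By (S), the resulting error is negligible for large $C$.

For a polynomial of degree $n$, divide $y$ by $n+1$, and apply $u\mathrel{+}=1$ and $w\mathrel{+}=a$. Alternating the shears $u\mathrel{-}=2aw$ and $w\mathrel{+}=2au$ produces $\pm\mathsf T_2(a),\dots,\pm\mathsf T_n(a)$. As each $\mathsf T_k(a)$, $k\geq 0$, appears, add its required multiple, divided by $n+1$, to $y$. The Chebyshev coefficients are at most two in modulus, so the states are bounded.

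Now reverse all operations on $u,w$ and scale $y$ back. The operations on $u,w$ do not involve $y$, so these coordinates are restored exactly. Markov's inequality gives the Lipschitz bound.

For the sine, assume $|\varphi|\le\pi$, and choose a sufficiently large odd Fibonacci number $n=e^{O(K)}$. Transform the argument coordinate into $b=(\omega a+\varphi)/n$, and apply $u\mathrel{+}=1$ and $w\mathrel{+}=b$. Three coordinates now contain $\mathsf T_0(b),\mathsf T_1(b),\mathsf T_1(b)$. By
$$\mathsf T_{k+l}=2\mathsf T_k\mathsf T_l-\mathsf T_{l-k},$$
one shear advances a triple of consecutive Fibonacci indices, up to known signs. After $O(\log n)$ shears we reach
$$\mathsf T_n(b)=\pm\sin(n\arcsin b)=\pm\sin(\omega a+\varphi)+O(\Lambda n^{-2}).$$
Add the required multiple to $y$ and reverse the other operations. ∎

**Proposition 3.4 (Composition without extra width).** Let $G$ be cheap, and let $F$ be univariate and cheap with $\|F\|_{C^2}\le\Lambda$. Then $F\circ G$ is cheap.

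*Proof.* Absorb the factor $c$ of Definition 3.1 into $F$. Write $y=z_p$, choose any two other coordinates $u,w$, and put $\delta=e^{-CK}$ and $\tau=\delta^{1/3}$.

We first construct a program $U$ on bounded states with $|y|\le1-2\tau$. For $\sigma=1$ and then $\sigma=-1$, apply
$$u\mathrel{+}=\sigma F(y);\qquad y\mathrel{+}=\sigma\delta u/2;\qquad u\mathrel{-}=\sigma F(y).$$
Up to $O(\Lambda\delta^2)$, each round adds $\delta(\sigma u+F)/2$ to $y$ and $-\delta F'(u+\sigma F)/2$ to $u$, where $F,F'$ are evaluated at $y$. Together, the rounds add $\delta F(y)$ to $y$ and $-\delta uF'(y)$ to $u$.

To cancel the latter term, apply
$$
\begin{aligned}
&w\mathrel{+}=F(y+\tau);&&u\mathrel{+}=(\delta/\tau)uw;&&w\mathrel{-}=F(y+\tau);\\
&w\mathrel{+}=F(y);&&u\mathrel{-}=(\delta/\tau)uw;&&w\mathrel{-}=F(y).
\end{aligned}
$$
The shifted evaluations are obtained by translating $y$ and translating it back. These steps add $\delta uF'(y)+O(\Lambda\delta\tau+\Lambda\delta^2/\tau^2)$ to $u$. Hence
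$$U(z)=z+\delta F(y)e_p+O(\Lambda\delta^{4/3}).$$

Let $x$ denote the arguments of $G$, which may include $u$ and $w$. Run
$$
\begin{gathered}
y\leftarrow\delta y;\qquad y\mathrel{+}=(1-3\tau)G(x);\qquad U;\\
x\leftarrow x/(1+\Lambda\delta^{4/3});\qquad y\mathrel{-}=(1-3\tau)G(x);\qquad y\leftarrow y/\delta.
\end{gathered}
$$
The fourth step returns $x$ to the domain of $G$. The output is $z+F(G(x))e_p+O(\Lambda\tau)$, and all states are bounded. Apply Lemma 3.2. ∎

Products of cheap functions are cheap by polarization. We call an expression of bounded size a *formula* if it is built from at most $p-1$ variables and constants bounded by $\Lambda$, using sums, products, sines, and functions $F$ as in Proposition 3.4 applied to arguments in $[-1,1]$. By induction, if a formula $G$ satisfies $|G|\le\lambda$ with $1\le\lambda\le\Lambda$, then $G/\lambda$ is cheap.

### 3.3 Tables

For $I\in\mathbb Z$, put
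$$a_I=\cos\frac{(4I+1)\pi}{2N}.$$
This sequence is $N$-periodic. Since $4I+1\not\equiv-(4I'+1)\pmod 4$, the numbers $a_0,\dots,a_{N-1}$ are distinct. They are the zeros of $\mathsf T_N$.

**Proposition 3.5 (Encoding of a table).** If $|b_I|\le1/(4N^2)$ for $0\le I<N$, there is a cheap polynomial $g$ with $g(a_I)=b_I$ and $\|g\|_{C^2}\le\Lambda$. Its words can be chosen to depend continuously on $b$.

*Proof.* Name the first four coordinates $a,y,u,w$. The argument is $a$ and the target is $y$. Put
$$\xi_k(a)=\mathsf T_{m^{k-1}}(a),\qquad \Gamma(a)=(\xi_1(a),\dots,\xi_p(a)).$$

*An additional address coordinate.* Apply the Fibonacci recurrence of Proposition 3.3 to $z_p$, stopping at index $m$. Use $z_1,z_2$ as helpers, but scale them only by $m^{-C}$. This gives a word $W$ with $O(\log m)$ layers that does not involve $u$ and has bounded states on $\Gamma$.

Up to sign, one output coordinate of $W$ is a polynomial $h(z)$ of degree $m^{O(1)}$. By (S),
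$$|h(\Gamma(a))-\xi_{p+1}(a)|\le m^{-C'},\tag{1}$$
where $C'$ can be any fixed constant. Running $W$, a linear shear into $u$, and $W^{-1}$ realizes $u\mathrel{+}=t\,h(z)$ *exactly*, at cost $O(\log m)$ for $|t|\le1$.

*Interpolation.* For $v\in\mathbb R^{p+1}$, define
$$P_I(v)=\frac1{\mathsf T_N'(a_I)}\prod_{k=1}^{p+1}\frac{\mathsf T_m(v_k)-\mathsf T_m(\xi_k(a_I))}{v_k-\xi_k(a_I)}.$$
This polynomial has degree less than $m$ in each variable. At $v_k=\xi_k(a)$ the product telescopes, and $P_I$ becomes the Lagrange polynomial
$$\frac{\mathsf T_N(a)}{(a-a_I)\mathsf T_N'(a_I)}.$$
On $[-1,1]^{p+1}$ each factor is at most $m^2$ in modulus, while $|\mathsf T_N'(a_I)|\ge N$. Thus $|P_I|\le N$ there.

For $\gamma\in\mathbb R^N$, set $P=\sum_I\gamma_IP_I$ and $g(a)=P(\Gamma(a),h(\Gamma(a)))$. By Markov's inequality, $|\partial_{p+1}P|=O(m^2N^2|\gamma|)$ on the cube, and also when its last side is enlarged by $m^{-2}$. By (1), $g$ is therefore within $|\gamma|/2$ of the Lagrange interpolant of $\gamma$.

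The linear map $\gamma\mapsto(g(a_I))_I$ consequently has an inverse of norm at most two. Choose $\gamma$ so that $g(a_I)=b_I$. Then $|g|\le(N^2+\frac12)|\gamma|\le1$. Since $\deg g=m^{O(1)}$, Markov's inequality gives the $C^2$ bound.

*Reduction to one variable.* Put $\bar m=(p+1)m$ and $\tau=N^{-C_0}$, where $C_0\ge1$ is any fixed constant. Write $v=(z,h)$, and let $v'$ collect its $p$ entries other than $u$. We claim that
$$P(v)=\sum_{t\in\{0,\tau,\dots,\bar m\tau\}^p}q_t(u+t\cdot v'),\tag{2}$$
with univariate polynomials $q_t$ of degree at most $\bar m$ and coefficients bounded by $\Lambda$.

Indeed, the coefficient of $t^\alpha$ in $(u+t\cdot v')^j$ is a positive integer multiple of $u^{j-|\alpha|_1}(v')^\alpha$. Lagrange interpolation extracts it from the values on the grid, with weights at most $(2/\tau)^{p\bar m}=m^{O(m)}$. The monomial coefficients of $P$ are $e^{O(m)}$, which proves the claim.

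*Writing one term.* The shears $w\mathrel{+}=\tau uy$ and then $y\mathrel{+}=\tau w$ act on $(y,w)$ by
$$M=\begin{pmatrix}1+\tau^2u&\tau\\ \tau u&1\end{pmatrix}.$$
Let $\pi_k(u)=(M^k)_{11}$. Since $\det M=1$ and $\operatorname{tr}M=2+\tau^2u$, we have $\pi_0=1$ and
$$\tau^2u\pi_0=\pi_1-\pi_0,\qquad \tau^2u\pi_k=\pi_{k+1}-2\pi_k+\pi_{k-1}\quad(k\ge1).$$
Hence $u^j$ is a combination of $\pi_0,\dots,\pi_j$ whose coefficients have absolute sum at most $(4/\tau^2)^j$. In particular, $q_t=\sum_kc_k\pi_k$ with $|c_k|\le\Lambda$.

Apply $M^{-\bar m}$. Then, for $k=\bar m,\dots,1$, add $\delta c_k$ to $y$ and apply $M$. Finally add $\delta c_0$ to $y$. This block adds exactly $\delta q_t(u)$ to $y$, and it is the identity when $\delta=0$. It has $O(m)$ layers and cost $O(m\tau+\Lambda\delta)$.

*Writing all terms.* For each $t$ in (2), precede its block by $u\mathrel{+}=t\cdot v'$ and follow it by $u\mathrel{-}=t\cdot v'$. Group the terms by their coefficient of $h$, so that the shear involving $h$ is performed and undone only once per group. Call the resulting word $U_\delta$. It has $O(N)$ layers, and for $\delta=e^{-CK}$ its cost is
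$$O(m\log m)+O(m^p\cdot m\tau)+O(\Lambda\delta)=O(B).$$

The word $U_0$ is the identity and has bounded states on $\Gamma$. Suppose that $z=\Gamma(a)+O(\sqrt\delta)$. Then (S) and (2) show that $U_\delta$ adds
$$\delta\big(g(a)+O(\Lambda\sqrt\delta)\big)$$
to $y$. It fixes $z_1$ exactly and changes every other coordinate by $O(\Lambda\delta)$.

*Restoring the state.* The functions $\xi_k$ are cheap by Propositions 3.3 and 3.4. Run the following program.

1. Scale $y$ by $\delta$, and $z_3,\dots,z_p$ by $\sqrt\delta$.
2. Add $\xi_k(a)$ to $z_k$ for $2\le k\le p$.
3. Apply $U_\delta$.
4. Undo steps 2 and 1.

Its effect is $y\mathrel{+}=g(a)$, up to $O(\Lambda\sqrt\delta)$ in every coordinate. Multiplying the $c_k$ by $c$ gives $cg$. Lemma 3.2 now shows that $g$ is cheap. Only the $c_k$ depend on $b$, and they do so linearly. ∎

## 4 Approximation of Hölder functions

### 4.1 Encoding of splines

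At fixed accuracy, each table entry can hold $B$ numbers.

**Lemma 4.1 (Decoding).** Fix $0<\kappa\le1$. For any $b_I\in[-1,1]$, $0\le I<NB$, there is a formula $D:[-1,1]\to[-1,1]$ with $|D(I/(NB))-b_I|\le\kappa$.

*Proof.* Choose an integer $A$ with $(3/2)^A\ge4\pi/\kappa$, and put
$$\lambda(t)=16\pi N^2(1+t)^{AB},\qquad D(t)=\sin\Big(\lambda(t)\,g\big(\cos(2\pi Bt+\tfrac\pi{2N})\big)\Big).$$
Fix $0\le i<N$. At $t_j=(i+jN)/(NB)$, $0\le j<B$, we have $D(t_j)=\sin(\lambda_jg(a_i))$, where $\lambda_j=\lambda(t_j)$. Moreover,
$$\lambda_{j+1}/\lambda_j\ge(1+\tfrac1{2B})^{AB}\ge4\pi/\kappa.$$
Every interval of length at least $4\pi/\lambda_j$ contains an interval of length $\kappa/\lambda_j$ on which $\sin(\lambda_j\,\cdot)$ is within $\kappa$ of $b_{i+jN}$. Starting from $[0,1/(4N^2)]$, we can therefore choose such intervals in a nested way. Prescribe $g(a_i)$ in the last one and use Proposition 3.5. ∎

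Let $\beta$ be the tensor product of $d$ centred cardinal B-splines of fixed even order $k$. It is supported in $[-k/2,k/2]^d$. Write $\beta_{\ell,i}(x)=\beta(2^\ell x-i)$.

**Lemma 4.2 (One spline level).** Suppose that $p>d$ and $NB\ge C2^{\ell d}$, with $C$ sufficiently large. Given $b_i\in[-1,1]$, $i\in\mathbb Z^d$, there are $\tilde b_i\in[-1,1]$ with $|\tilde b_i-b_i|\le\kappa$, and a formula within $O(B^{1-k})$ of $\sum_i\tilde b_i\beta_{\ell,i}$ on $[-1,1]^d$.

*Proof.* Only indices with $|i|\le r:=2^\ell+k$ matter. Enumerate them by the affine function
$$I(i)=\sum_{\nu=1}^d(i_\nu+r)(2r+1)^{\nu-1}.$$
Use Lemma 4.1 to define $\tilde b_i=D(I(i)/(NB))$, and leave the other coefficients unchanged.

Fix a residue $e\in\{0,\dots,6k-1\}^d$ and put $\alpha_\nu=\pi(2^\ell x_\nu-e_\nu)/(3k)$. At a given $x$, at most one $i\equiv e\pmod{6k}$ has $\beta_{\ell,i}(x)\ne0$. For this index,
$$|\sin\alpha_\nu|\le\tfrac12,\qquad i_\nu=2^\ell x_\nu-\frac{3k}\pi\arcsin(\sin\alpha_\nu).$$
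Replace $\arcsin$ by its Taylor polynomial of degree $C'B$. This polynomial is bounded by $\pi/2$ on $[-1,1]$ and has error $O(2^{-C'B})$ on $[-1/2,1/2]$. We obtain formulas $\hat\imath_\nu(x)$, and $t_e(x)=I(\hat\imath(x))/(NB)$ lies in $[-1,1]$ for every $x\in[-1,1]^d$.

Since $D$ is $\Lambda$-Lipschitz, for large $C'$ we have
$$\sum_{i\equiv e}\tilde b_i\beta_{\ell,i}(x)=D(t_e(x))\prod_{\nu=1}^d\chi(\alpha_\nu)+O(e^{-B}),$$
where $\chi$ is the univariate B-spline, periodized and written in the variable $\alpha$. It is even, with Fourier coefficients $O(|j|^{-k})$. It is therefore within $O(B^{1-k})$ of a polynomial of degree $B$ in $\cos\alpha$. Substitute this polynomial and sum over $e$. ∎

### 4.2 The rate in depth and cost

Let $\mathcal H^s$ be the unit ball of the Hölder space $C^s([0,1]^d)$, and put
$$E(L,T)=\sup_{f\in\mathcal H^s}\ \inf_{v\in\mathcal C(L,T)}\|f-v\|_{L^q}.$$

**Theorem 4.3 (Optimal approximation).** Let $p\ge\max\{d+1,4\}$, $s>0$, $1\le q\le\infty$ and $2\le T\le L\le\infty$, with $T$ finite. Then
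$$c\big(T\min\{L,T^{p+1}\}\big)^{-s/d}\le E(L,T)\le C\Big(T\min\big\{L,(T/\log T)^{p+1}\big\}\Big)^{-s/d}.$$
Rank-one layers attain the upper bound. The bounds for $L=\infty$ also hold for flows.

*Proof.* **Lower bound.** Put $J=T\min\{L,T^{p+1}\}$ and $\varepsilon=c_0J^{-s/d}$, with $c_0\le1/2$. Proposition 2.2 covers $\mathcal C(L,T)$ by $\exp(CJ\log^{p+1}(1/c_0))$ uniform balls of radius $\varepsilon$.

On the other hand, $\mathcal H^s$ contains $\exp(c\varepsilon^{-d/s})$ functions at mutual $L^1$ distance greater than $4\varepsilon$ [18]. Thus $E(L,T)<\varepsilon$ would imply $c\,c_0^{-d/s}\le C\log^{p+1}(1/c_0)$. This fails for small $c_0$.

**Upper bound.** We may assume that $T$ is large, since otherwise $v=0$ suffices. Put $N_*=\min\{L,(T/\log T)^{p+1}\}\ge T$, and let $\ell_*$ be minimal with $2^{\ell_*d}\ge N_*T$. Then $\ell_*=O(\log T)$.

For $0\le\ell\le\ell_*$, set $\theta_\ell=2^{(\ell-\ell_*)d/(p+2)}$. Let $m_\ell$ be the least Fibonacci number not below $\max\{2,\theta_\ell N_*^{1/(p+1)}\}$, and put
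$$N_\ell=m_\ell^{p+1},\qquad B_\ell=\lceil C(\theta_\ell T+\sqrt T)\rceil.$$
For large $C$, we have $B_\ell\ge m_\ell\log m_\ell$, and Lemma 4.2 applies at level $\ell$. Summing geometric series gives
$$\sum_\ell N_\ell=O(N_*),\qquad \sum_\ell B_\ell=O(T).\tag{3}$$

Extend $x\mapsto f(2x)$ from $[0,1/2]^d$ to a compactly supported function $F$ with $C^s$ norm $O(1)$. Choose an even $k>1+2(p+2)s/d$, and let $S_\ell$ be the space of splines $\sum_i c_i\beta_{\ell,i}$ with bounded coefficients. We use three standard facts [19]:

- the spaces $S_\ell$ are nested;
- $\|\sum_i c_i\beta_{\ell,i}\|_\infty\le\sup_i|c_i|\le C\|\sum_i c_i\beta_{\ell,i}\|_\infty$;
- some $F_\ell\in S_\ell$ satisfies $\|F-F_\ell\|_\infty\le C2^{-\ell s}$.

Starting from $H_{-1}=0$, we construct $H_\ell\in S_\ell$ with $\|H_\ell-F_\ell\|_\infty\le2^{-\ell s}$. The bound at the preceding level implies
$$F_\ell-H_{\ell-1}=A2^{-\ell s}\sum_ib_i\beta_{\ell,i},\qquad |b_i|\le1,$$
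with $A\ge1$ independent of $\ell$. Apply Lemma 4.2 with $\kappa=1/A$, and put
$$H_\ell=H_{\ell-1}+A2^{-\ell s}\sum_i\tilde b_i\beta_{\ell,i}.$$
This completes the induction.

The word first halves the input coordinates. It then adds the formula for each increment $H_\ell-H_{\ell-1}$ to $z_p$, with accuracy $O(e^{-B_\ell})$. The input coordinates drift by $O(\ell_*e^{-\sqrt T})$ in total, so they stay in $[-1,1]^d$. The increments have Lipschitz constants $T^{O(1)}$. The total error is therefore at most
$$C2^{-\ell_*s}+C\ell_*T^{(1-k)/2}+T^{O(1)}e^{-\sqrt T}=O\big((N_*T)^{-s/d}\big).$$
By (3), the word has $O(N_*)$ layers and cost $O(T)$. Its states are bounded by a constant $R\geq1$.

To make it admissible, first divide all coordinates by $R$, run the word conjugated by this dilation, and multiply $z_p$ by $R$ at the end. Coefficients change by bounded factors and remain of rank one. For large $T$ the output is at most $3/2$ in modulus, so all states lie in $Q$. Finally, apply the construction with $(cL,cT)$ in place of $(L,T)$. ∎

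**Remark 4.4 (Depth, width and rank).** At $T=L$, the rate is $L^{-2s/d}$ with $O(L)$ parameters. For polynomial $\Phi$ and $q=\infty$, no larger cost improves it, because the VC dimension is $O(L^2)$ [20]; see [4, Section 3] for this standard argument. With unlimited depth, accuracy $\varepsilon$ requires cost $\varepsilon^{-d/(s(p+2))}$ up to logarithms. Each extra coordinate thus gives a polynomial saving, whereas higher ranks save at most a logarithmic factor.

**Remark 4.5 (The hypotheses).** Flows need $p\ge d+1$ for uniform approximation, since a coordinate of a continuous injective map $[0,1]^d\to\mathbb R^d$ attains its maximum on the boundary.

Analyticity cannot be dropped. Suppose that $|\cdot|\in\operatorname{span}\Phi$. The piecewise multilinear interpolant of $f$ on a grid of mesh $1/n$ is a sum of $O(n^d)$ terms $c_i\prod_\nu|x_\nu-i_\nu/n|$, with $|c_i|\le n^{O(1)}$. After scaling $x$ by $n^{-d}$, all the required translations cost $O(1)$ in total. Add the terms with a common factor $n^{-C}$ and amplify the output afterwards. Accuracy $\varepsilon$ then costs only $O(\log(1/\varepsilon))$.

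## 5 Exact interpolation

### 5.1 Tables at arbitrary nodes

Write $\{x\}$ for the fractional part of $x$, and $\|x\|$ for its distance to $\mathbb Z$.

**Lemma 5.1 (Fractional parts).** Fix $\gamma,C\ge1$. For every formula $x$, some formula is within $e^{-CB}$ of $\{x\}$ wherever $\|x\|\ge N^{-\gamma}$.

*Proof.* Convolve the periodic functions $x-\operatorname{round}(x)$ and $\mathbf 1_{\|x\|\le1/4}$ with the probability kernel proportional to $\cos^{2n}(\pi x)$, where $n=O(B)$. Call the resulting trigonometric polynomials $S$ and $\chi$. They are formulas. The kernel is even and has mass $O(e^{-cn})$ outside $\|x\|\le0.1$. Hence, for $x\notin\mathbb Z$,
$$\{x\}=\chi(x)\Big(S(x)+\frac{1-\operatorname{sign}\sin2\pi x}2\Big)+(1-\chi(x))\Big(\frac12+S(x-\tfrac12)\Big)+O(e^{-cn}).$$
Indeed, the first bracket is accurate for $\|x\|\le0.4$ and the second for $\|x\|\ge0.1$, and each has exponentially small weight elsewhere.

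It remains to approximate the sign on arguments of modulus at least $N^{-\gamma}$. The map $t\mapsto(3t-t^3)/2$ preserves $[-1,1]$, expands near zero, and converges quadratically to $\pm1$. Thus $O(\log N+\log B)=O(\log B)$ iterations suffice. Group them into $O(1)$ polynomials of degree $O(B)$. ∎

**Lemma 5.2 (Arbitrary nodes).** Let $N\ge3n$ be sufficiently large. Let $t_1,\dots,t_n\in[-1/2,1/2]$ be $\Delta$-separated, with $1\le1/\Delta\le\Lambda$, and let $b_i=O(1)$. There is a formula $G$ with
$$|G(t)-b_i|\le e^{-B}\qquad\text{whenever }|t-t_i|\le\Delta N^{-6}.$$
The $b_i$ enter only as entries of one table.

*Proof.* Choose $\omega\in[1/\Delta,2/\Delta]$ and $\varphi\in[0,1]$ uniformly and independently. Define the key
$$x(t)=1+\lfloor N^3\{\omega t+\varphi\}\rfloor.$$
Two given nodes have the same key with probability $O(N^{-3})$. For a given node, $\|N^3(\omega t_i+\varphi)\|<N^{-2}$ has probability $2N^{-2}$. Fix a choice for which none of these events occurs. The keys are then distinct and constant on the stated neighbourhoods.

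Choose a prime $P\in(N^3,2N^3]$. We use the following theorem of Fredman, Komlós and Szemerédi [16]. For any $n$ distinct keys in $\{1,\dots,P-1\}$, there is an integer $0<k<P$ such that the buckets
$$j(x)=(kx\bmod P)\bmod n$$
have sizes $n_j$ with $\sum_jn_j^2<3n$. For each nonempty bucket there is an integer $0<k_j<P$ such that $(k_jx\bmod P)\bmod n_j^2$ is injective on it.

Adding the offset $\sum_{l<j}n_l^2$ gives distinct addresses below $3n\le N$. Store the offsets, the $k_j$, the $n_j^2$ and their reciprocals in four tables. Store the $b_i$ at their addresses in a fifth. After scaling by $N^{O(1)}$, each table read is a formula by Proposition 3.5.

The remaining operations are sums, products and fractional parts, because
$$\lfloor r\rfloor=r-\{r\},\qquad a\bmod c=c\Big\{\frac{a+1/2}c\Big\}-\frac12$$
for integers $a$ and $c\ge1$. On the stated neighbourhoods, all arguments of fractional parts are at distance at least $N^{-O(1)}$ from $\mathbb Z$. Replace these $O(1)$ operations using Lemma 5.1. Their errors are amplified by at most $\Lambda$. ∎

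### 5.2 The cost of steering $n$ points

Consider two $n$-tuples $(x_i)$ and $(y_i)$ in $[-1,1]^p$, each $\Delta$-separated. Let $T^*(n,\Delta)$ be the supremum, over all such pairs, of the infimal cost of a composition that is admissible on $\{x_1,\dots,x_n\}$ and maps every $x_i$ exactly to $y_i$.

**Theorem 5.3 (Optimal interpolation cost).** Let $p\ge4$, $n\ge2$ and $0<\Delta\le\frac12n^{-1/p}$. Then
$$c\Big(n^{1/(p+1)}+\log\frac1\Delta\Big)\le T^*(n,\Delta)\le C\Big(n^{1/(p+1)}\log n+\log\frac1\Delta\Big).$$
The upper bound is attained with $O(n+\log(1/\Delta))$ rank-one layers. The same cost bounds hold for flows.

*Proof.* **Lower bound.** Suppose that cost $T$ always suffices. We can choose two inputs at distance $\Delta$ whose targets are at distance at least one. Hence $e^{CT}\Delta\ge1$. In particular $T\ge c$, so at the expense of a constant factor we may assume $T\ge1$.

Now fix the inputs. Let the targets range over $n$ mutually $\Delta$-separated cubes of side $h=1/\lceil n^{1/p}\rceil$. Put $\lambda=n^{1/(p+1)}$ and $\varepsilon=he^{-\lambda}/2$. By volume, at least $e^{n\lambda}$ balls of radius $\varepsilon$ are needed to cover these target tuples. Proposition 2.2 gives
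$$\lambda^{p+2}=n\lambda\le CT(T+\lambda)^{p+1},$$
and therefore $T\ge c\lambda$.

**Upper bound.** Let $A$ be scaling by $1/(2p)$, followed by $z_1\mathrel{+}=\sum_{k\ge2}t_kz_k$, where the $t_k$ are uniform in $[-1,1]$. For $\eta\le c\Delta$, a given pair of inputs has first coordinates within $\eta$ of each other after $A$ with probability $O(\eta/\Delta)$. We can thus fix $A$ so that the $(Ax_i)_1$ are $\Delta'$-separated, with $\Delta'=c\Delta/n^2$. Choose $A'$ similarly so that the $(A'y_i)_2$ are $\Delta'$-separated. All these images lie in $[-1/2,1/2]^p$.

Choose $m\asymp n^{1/(p+1)}$ large enough for Lemma 5.2. Put
$$\rho=\Delta'N^{-6},\qquad B=\lceil C(m\log m+\log(1/\Delta))\rceil,$$
with $C$ large enough that $4e^{-B}\le\rho$.

For perturbations $|e_i|\le\rho/2$, put $y_i'=A'y_i+e_i$. Consider the program
$$z_k\mathrel{+}=G_k(z_1)\quad(2\le k\le p);\qquad z_1\mathrel{+}=G_1(z_2).$$
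Here $G_k$ is given by Lemma 5.2 with values $(y_i'-Ax_i)_k$. Its nodes are $(Ax_i)_1$ if $k\ge2$, and $(A'y_i)_2$ if $k=1$.

Each $G_k/\Lambda$ is cheap. We implement its shear by scaling the target coordinate down and back up, and the states stay bounded along the $n$ trajectories. Lemma 3.2 gives a word with $O(N+B)$ layers and cost $O(B)$ that maps
$$Ax_i\longmapsto A'y_i+e_i+r_i(e),\qquad |r_i(e)|\le2e^{-B}\le\rho/2.$$

The perturbations enter only through table entries, and all bounds are uniform in them. Hence $r$ is continuous. Brouwer's theorem gives an $e$ with $e=-r(e)$. Precede the corresponding word by $A$ and follow it by $(A')^{-1}$. The result interpolates exactly.

The dilation used in Theorem 4.3, now undone in every coordinate at the end, makes it admissible. ∎

By counting parameters, $\Omega(n)$ layers are necessary for almost every target tuple. For polynomial separation, the same construction is therefore optimal in depth and nearly optimal in cost.

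### 5.3 Five vector fields

The system of [7, Proposition 4.4] consists of two linear fields $V_1,V_2$ generating $\mathfrak{sl}_p(\mathbb R)$, together with
$$V_3=e_p,\qquad V_4=z_p^2e_1,\qquad V_5=z_pz.$$

**Corollary 5.4 (Quantitative universal interpolation).** The statements about flows in Theorems 4.3 and 5.3 hold for $\dot z=\sum_{i=1}^5u_i(t)V_i(z)$, with cost $\int_0^1|u(t)|\,dt$.

*Proof.* The lower bounds use only that the fields are analytic and finite in number. For the upper bounds, we realize the elementary layers by controls.

The fields $V_1,V_2,V_3,V_5$ generate the Lie algebra of $\mathrm{PGL}_{p+1}(\mathbb R)$. By the ball–box theorem [21], there is $\theta\in(0,1]$ such that every element at small distance $\varepsilon$ from the identity is reached at cost $O(\varepsilon^\theta)$. An affine layer with coefficient $c$ therefore costs $O(|c|^\theta)$.

Conjugate flows of $V_4$ by $z_p\mathrel{+}=\pm tz_2$, with $t=\min\{1,\sqrt{|c|}\}$. The identity
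$$(z_p+tz_2)^2-(z_p-tz_2)^2=4tz_2z_p$$
then realizes $z_1\mathrel{+}=cz_2z_p$ exactly at cost $O(|c|^{\theta/2})$. Every other quadratic shear is conjugate to such a shear by a signed permutation in $\mathrm{SL}_p$, and so costs $O(1)$.

The homogeneous quadratic fields split into two irreducible $\mathrm{SL}_p$-modules: the divergence-free fields and the fields $\langle b,z\rangle z$. These contain $V_4$ and $V_5$, respectively. Thus $O(1)$ conjugated flows realize a gate up to $O(c^2)$, at cost $O(1)$.

In each word $U_\delta$ of Proposition 3.5, all but $O(m\log m)$ layers have coefficients $O(m\tau+\Lambda\delta)$. The only quadratic ones among these small layers are $w\mathrel{+}=\pm\tau uy$. Conjugate the entire word once so that they become $z_1\mathrel{+}=\pm\tau z_2z_p$. For large $C_0$ and small $\delta$, its small layers cost $O(1)$ in total.

All remaining layers cost $O(1)$ each. There are $O(T)$ of them in Theorem 4.3 and $O(B)$ in Theorem 5.3. Taking the dilation factor $R$ large, and following each affine path in sufficiently short pieces, keeps the trajectories in $Q$. ∎

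## 6 Learning

Let $Y_i=f(X_i)+\zeta_i$, $1\le i\le n$, where $f\in\mathcal H^s$. The $X_i$ are independent with a common law $\mu$ on $[0,1]^d$, and the $\zeta_i$ are independent standard Gaussian noise. Let $\hat v$ be a measurable estimator that minimizes the empirical mean squared error over $\mathcal C(L,T)$ to within $1/n$.

**Corollary 6.1 (Minimax regression).** Let $p\ge\max\{d+1,4\}$ and $J_n=n^{d/(2s+d)}$. If $2\le T\le L\le(T/\log T)^{p+1}$ and $LT\asymp J_n$, then
$$\mathbb E\|\hat v-f\|_{L^2_\mu}^2\le Cn^{-2s/(2s+d)}.$$
If $L=\infty$ and $T\asymp J_n^{1/(p+2)}$, the same bound holds with an additional factor $(\log n)^{2(p+1)s/d}$.

*Proof.* For a class bounded by two that has a uniform $1/n$-net of size $e^H$, the oracle inequality [22, Lemma 4] gives
$$\mathbb E\|\hat v-f\|_{L^2_\mu}^2\le C\Big(\inf_v\|v-f\|_\infty^2+\frac{1+H}n\Big).$$
In both cases $\log n=O(T)$, so Proposition 2.2 gives $H=O(J_n)$. Insert the bound of Theorem 4.3. ∎

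For uniform $\mu$ this is the minimax rate [23]. Up to logarithms, it is attained by constraining only the cost and the states, with no restriction on depth, ranks or variation between consecutive layers.
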